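\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{{\bf Free infinite divisibility for resolvents of random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real random variable $X$, we ask for which $u\in\R$ the resolvent $(u-X)^{-1}$ is freely infinitely divisible (FID). We prove that (i) if $X$ is not constant and this holds for a dense set of $u$, then $X$ follows a Cauchy distribution, and (ii) every closed subset of $\R$ is exactly the set of such $u$ for some FID random variable with a density and Cauchy-type tails. We also prove that (iii) if $S$ is standard semicircular, then $(S+u)^{-1}$ is FID if and only if $|u|\ge\sqrt3$, and (iv) if $X$ is free Poisson with rate $p$ and $u$ is not an atom of $X$, then $(u-X)^{-1}$ is FID if and only if $(2u+p-1)^3\ge27pu^2$.
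\end{abstract}

\section{Introduction}

In classical probability theory, infinite divisibility is preserved by affine maps, but a nonlinear map can destroy it. Several subclasses behave better. For example, Bondesson's class of hyperbolically completely monotone distributions is preserved by $X\mapsto X^r$ for $|r|\ge1$, and in particular by inversion (see \cite{B92}). Affine maps and inversion together generate the real M\"obius transformations. These send Cauchy distributions to Cauchy distributions, and Knight \cite{K76} characterized the Cauchy type by this invariance. Cauchy distributions are infinitely divisible in both the classical and the free sense, and hence so are all their M\"obius images.

In free probability theory, the effect of inversion on free infinite divisibility (FID) has been studied through examples. Hasebe \cite{Has16} proved that $X^{-1}$ is FID if $X$ is free Poisson without an atom, and that $S^{-1}$ is not FID if $S$ is standard semicircular. Morishita and Ueda \cite{MU18} introduced the generalized power distributions with free Poisson term (GPFP),
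\begin{equation}\label{GPFP}
\frac{\sqrt{(b-x)(x-a)}}{x}\sum_{k=1}^N\frac{\alpha_k}{x^{l_k}}\,1_{(a,b)}(x)\,dx,\qquad 0<a<b,\quad \alpha_k>0.
\end{equation}
Their results show that both $X$ and $X^{-1}$ are FID when all $l_k$ lie in $[0,1]$, and that $(S+u)^{-1}$ is FID for $u\ge2$. They also found GPFP distributions for which $X$ is FID and $X^{-1}$ is not.

The contrast between $S^{-1}$ and $(S+2)^{-1}$ suggests fixing the distribution and moving the point at which it is inverted. We therefore define
\begin{equation}
\K(X):=\{u\in\R:\ \mathbb{P}(X=u)=0\text{ and }(u-X)^{-1}\text{ is FID}\}.
\end{equation}
A non-affine M\"obius image of $X$ is an affine image of some $(u-X)^{-1}$, so $\K(X)$ tells which of these images are FID. Our question is: {\it which sets occur as $\K(X)$, and for which $X$ is it the whole line?} We prove the following.
\begin{enumerate}
\item[(i)] If $X$ is not constant and $\K(X)$ is dense in $\R$, then $X$ follows a Cauchy distribution (Theorem \ref{Cauchy}). No moment or regularity assumption is needed.
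\item[(ii)] The sets $\K(X)$ of random variables without atoms are exactly the closed subsets of $\R$. Every closed set is attained by an FID random variable whose density has a ratio to some Cauchy density that is uniformly as close to $1$ as we wish (Theorem \ref{closed} and Corollary \ref{Cor}).
\item[(iii)] $\K(S)=\{u:|u|\ge\sqrt3\}$ (Theorem \ref{explicit}). Thus, for the exponent $-1$, the bound $u\ge2$ of \cite{MU18} is not optimal, and the pole may lie inside the support.
\item[(iv)] If $X$ is free Poisson with rate $p>0$, then $\K(X)=\{u:(2u+p-1)^3\ge27pu^2\}$ (Theorem \ref{explicit}).
\end{enumerate}
By (ii), the density assumption in (i) cannot be weakened. For instance, there is a non-Cauchy $X$ with $\K(X)=\R\setminus(0,1)$, and there is an $X$ for which $\K(X)$ is the Cantor set. Results (iii) and (iv) determine $\K(X)$ for \eqref{GPFP} when $N=1$ and $l_1\in\{-1,0,1,2\}$.

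Besides \cite{Has16,MU18}, the closest work is that of Perales and Yang \cite{PY25}. They conjugate free convolution powers by M\"obius maps in order to describe repeated polar differentiation of polynomials, and they introduce $u$-free infinite divisibility. When $u$ is not an atom, this is the condition $u\in\K(X)$. They observe that the Cauchy distribution is fixed by all their operations. To our knowledge, the converse statement (i) and the descriptions (ii)--(iv) are new. Proving FID by continuing an inverse Cauchy transform is the method of \cite{BBLS11,AH13,Has16,MU18}. The last step of the proof of (i) is an instance of the classical length--area method (see \cite{A73}).

Section 2 describes how M\"obius maps act on the transforms of free probability. In Section 3 we prove (i) from a differential equation for the $R$-transforms of the M\"obius images of $X$. In Section 4 we prove (ii) by a direct construction. Section 5 contains (iii), (iv) and examples.

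\section{Preliminaries}

\subsection{Notations}
\begin{itemize}
\item Random variables are real-valued, and only their distributions matter. We call $X$ FID if its distribution has an $n$-th root for free convolution for every $n$. Affine maps preserve this property.
\item $\C^+$, $\C^-$ and $\mathbb{H}$ are the open upper, lower and right half-planes.
\item $\log$ and $\arg$ denote principal values.
\item For $u\in\R$ we put $g_u(x):=1/(u-x)$.
\end{itemize}

\subsection{Analytic tools}
For $z\in\C^+$ put
\begin{equation}
G_X(z):=\mathbb{E}\Big[\frac1{z-X}\Big],\qquad E_X(z):=z-\frac1{G_X(z)}.
\end{equation}
The Cauchy transform $G_X$ takes values in $\C^-$. If $X$ is not constant, then so does $E_X$, by the Cauchy--Schwarz inequality. The $R$-transform $R_X(q):=G_X^{-1}(q)-1/q$ is defined in a truncated cone in $\C^-$ with vertex $0$.

\begin{lemma}\label{BV}
(1) A nonconstant $X$ is FID if and only if there is an analytic map $R:\C^-\to\C^-$ such that $R\circ G_X=E_X$ on a nonempty open subset of $\C^+$. In that case the identity holds on $\C^+$, and $R$ continues $R_X$. We keep the symbol $R_X$ for the continuation.

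(2) An analytic map $R:\C^-\to\C^-$ is the $R$-transform of a nonconstant FID random variable if and only if $qR(q)\to0$ as $q\to0$ nontangentially.

(3) If $X$ is nonconstant and FID, $q\in\C^-$ and $z:=R_X(q)+1/q\in\C^+$, then $G_X(z)=q$.
\end{lemma}
\begin{proof}
Parts (1) and (2) are \cite[Theorem 5.10]{BV93}, written in terms of $R_X(q)=\phi_X(1/q)$ and combined with the identity theorem. In (3), both $1/q$ and $1/G_X(z)$ are fixed by the self-map $F\mapsto z-R_X(1/F)$ of $\C^+$. This map is not the identity, since its imaginary part exceeds $\Im z$. By the Schwarz lemma the two points coincide.
\end{proof}

\begin{example}\label{basic}
(1) $X$ has a Cauchy density $\frac{y_0}{\pi((x-x_0)^2+y_0^2)}$, $y_0>0$, if and only if $E_X$ is the constant $x_0-iy_0$. It is then FID, with $R_X\equiv x_0-iy_0$.

(2) The standard semicircle law has $R(q)=q$. The free Poisson law ${\bf fp}(p)$ has $R(q)=p/(1-q)$. Its only possible atom is at $0$, and this atom is present exactly when $p<1$ (see \cite{NS06}).
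\end{example}

\subsection{M\"obius transformations}
Let $g(x)=(ax+b)/(cx+d)$ have real coefficients with $ad-bc=1$. Define a self-map of $\C\times\C^-$ by
\begin{equation}\label{T}
T_g(q,E):=\big((cE+d)^2q+c(cE+d),\ g(E)\big).
\end{equation}
Since $g(z)-g(E)=(z-E)/((cz+d)(cE+d))$, we have
\begin{equation}\label{T2}
T_g\Big(\frac1{z-E},E\Big)=\Big(\frac1{g(z)-g(E)},g(E)\Big),\qquad z\in\C^+.
\end{equation}
By the identity theorem in $q$, it follows that $T_{g\circ h}=T_g\circ T_h$.

The next lemma is the version for measures of the classical covariance of the center of gravity with respect to a point \cite[Part V, Chapter 2]{PS76}.

\begin{lemma}\label{cov}
If $X$ is nonconstant and $\mathbb{P}(cX+d=0)=0$, then
\[
\big(G_{g(X)}(g(z)),E_{g(X)}(g(z))\big)=T_g\big(G_X(z),E_X(z)\big),\qquad z\in\C^+.
\]
\end{lemma}
\begin{proof}
We have $\mathbb{E}[X/(z-X)]=zG_X(z)-1=E_X(z)G_X(z)$. Hence
\[
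G_{g(X)}(g(z))=(cz+d)\,\mathbb{E}\Big[\frac{cX+d}{z-X}\Big]=\frac{(cz+d)(cE_X(z)+d)}{z-E_X(z)}=\frac1{g(z)-g(E_X(z))},
\]
and \eqref{T2} applies.
\end{proof}

\begin{definition}
Let $X$ be nonconstant, let $D\subset\C$ be a domain and let $\zeta_*\in D$. An analytic map $(q,E):D\to\C\times\C^-$ is a {\it parametrization of $X$ with base point $\zeta_*$} if, near $\zeta_*$, it equals $(G_X\circ z,E_X\circ z)$ for a nonconstant analytic function $z$ with values in $\C^+$.
\end{definition}

By Lemma \ref{cov}, if $(q,E)$ parametrizes $X$ and $X$ has no atom at the pole of $g$, then $T_g(q,E)$ parametrizes $g(X)$.

\begin{lemma}\label{crit}
Let $(q,E)$ be a parametrization of $X$.

(1) If there is an analytic $\psi:\C^-\to D$ with $q\circ\psi={\rm id}$ and $\psi(q(\zeta_*))=\zeta_*$, then $X$ is FID and $R_X=E\circ\psi$.

(2) If $X$ is FID, then $E=R_X\circ q$ on the component of $\{\zeta\in D:q(\zeta)\in\C^-\}$ containing $\zeta_*$.
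\end{lemma}
\begin{proof}
In (1) we have $\psi\circ q={\rm id}$ near $\zeta_*$, so Lemma \ref{BV} (1) applies to $R=E\circ\psi$. In (2) the identity holds near $\zeta_*$, and it extends by the identity theorem.
\end{proof}

\section{Characterization of Cauchy distributions}

\begin{theorem}\label{Cauchy}
For a nonconstant random variable $X$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\K(X)$ is dense in $\R$.
\item[(2)] $\K(X)=\R$.
\item[(3)] $X$ follows a Cauchy distribution.
\end{enumerate}
\end{theorem}

Lemma \ref{cov} and Example \ref{basic} (1) give (3)$\Rightarrow$(2), and (2)$\Rightarrow$(1) is trivial. In the rest of this section we assume (1). We use the one-parameter group
\[
k_\theta(x):=\frac{x\cos\theta+\sin\theta}{\cos\theta-x\sin\theta},\qquad k_{\theta+\pi}=k_\theta,
\]
and put $(G_\theta,E_\theta):=T_{k_\theta}(G_X,E_X)$. By \eqref{T2}, $G_\theta$ maps $\C^+$ into $\C^-$ and $|G_\theta(z)|\le1/\Im k_\theta(z)$. In particular $G_\theta$ is not constant.

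\begin{lemma}\label{family}
For every $\theta\in\R$ there is a unique analytic map $R_\theta:\C^-\to\C^-$ with $R_\theta\circ G_\theta=E_\theta$. These maps have the following properties.

(1) Fix $\theta$ and $t$, and let $q_t(q)$ be the first coordinate of $T_{k_t}(q,R_\theta(q))$. If $V\subset\C^-$ is connected, contains $G_\theta(i)$ and satisfies $q_t(V)\subset\C^-$, then
\begin{equation}\label{transport}
R_{\theta+t}(q_t(q))=k_t(R_\theta(q)),\qquad q\in V.
\end{equation}

(2) The function $R(\theta,q):=R_\theta(q)$ is smooth, is $\pi$-periodic in $\theta$, and satisfies
\begin{equation}\label{PDE}
\partial_\theta R=1+R^2+(1+2qR)\,\partial_qR.
\end{equation}
\end{lemma}
\begin{proof}
Uniqueness, and hence periodicity, holds because $G_\theta$ is not constant. If $\cot\theta\in\K(X)$, then $k_\theta(X)$ is an affine image of $(\cot\theta-X)^{-1}$, and we take its $R$-transform as $R_\theta$. Such $\theta$ are dense.

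The set of $\theta$ for which $R_\theta$ exists is also closed. Indeed, if $\theta_n\to\theta$, then by Montel's theorem a subsequence of $R_{\theta_n}$ converges locally uniformly, either to a self-map of $\C^-$ or to a constant in $\R\cup\{\infty\}$. The latter is impossible because $R_{\theta_n}(G_{\theta_n}(i))\to E_\theta(i)\in\C^-$. The limit is the required $R_\theta$.

Since $T_{k_{\theta+t}}=T_{k_t}\circ T_{k_\theta}$, the identity \eqref{transport} holds on the domain $G_\theta(\C^+)$. It extends to the component of $\{q\in\C^-:q_t(q)\in\C^-\}$ containing this domain, which proves (1).

Given $q'\in\C^-$, let $V\subset\C^-$ be a closed disc with $q'$ and $G_\theta(i)$ in its interior. Since $q_0={\rm id}$, part (1) applies for all small $|t|$. The map $(t,q)\mapsto(\theta+t,q_t(q))$ is a local diffeomorphism at $(0,q')$, so $R$ is smooth near $(\theta,q')$. At $t=0$ we have $\partial_tq_t=-(1+2qR_\theta)$ and $\partial_tk_t(x)=1+x^2$. Differentiating \eqref{transport} gives \eqref{PDE}.
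\end{proof}

\begin{lemma}\label{coordinate}
For every $\theta$, the function $m_\theta(y):=-y\Im R_\theta(-iy)$ has a positive derivative and maps $(0,\infty)$ onto $(0,\infty)$.
\end{lemma}
\begin{proof}
The Nevanlinna representation of $R_\theta$ gives
\begin{equation}\label{Nev}
m_\theta(y)=\beta y^2+\int_\R\frac{y^2}{x^2+y^2}\,d\rho(x),
\end{equation}
where $\beta\ge0$ and $\rho$ is a nonnegative measure with $\int(1+x^2)^{-1}d\rho<\infty$. Put $M(\theta):=\sup_ym_\theta(y)\in(0,\infty]$. By Harnack's inequality,
\begin{equation}\label{Harnack}
|q|\,|\Im R_\theta(q)|\to M(\theta)\qquad\text{as }|q|\to\infty,\ \arg q\to-\pi/2.
\end{equation}

We first show that $M\equiv\infty$. Suppose that $M(\theta)<\infty$. Then $\beta=0$, $\rho(\R)=M(\theta)$ and
\[
R_\theta(q)=A+\int_\R\frac{d\rho(x)}{x-q}
\]
for a real number $A=A(\theta)$, which is the nontangential limit of $R_\theta$ at infinity. On the ray $\{-iy:y\ge1\}$, the function $q(A-R_\theta(q))$ is bounded and tends to $M(\theta)$. Put $\lambda_t:=\cos t-A\sin t$. By \eqref{T},
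\[
q_t(-iy)=-i\lambda_t^2y+O(|t|),\qquad\text{uniformly in }y\ge1.
\]
Hence, for small $|t|$, Lemma \ref{family} (1) applies to the union of this ray and the segment from $-i$ to $G_\theta(i)$. As $q\to\infty$ along the ray, we obtain
\[
q_t\cdot\big(k_t(A)-R_{\theta+t}(q_t)\big)=\frac{q_t\cdot(A-R_\theta(q))}{\lambda_t(\cos t-R_\theta(q)\sin t)}\longrightarrow M(\theta).
\]
Together with \eqref{Harnack}, this shows that for small $|t|$,
\begin{equation}\label{persist}
M(\theta+t)=M(\theta),\qquad A(\theta+t)=k_t(A(\theta)).
\end{equation}
The same argument works wherever $M$ is finite, so the set $\{\theta':M(\theta')\le M(\theta)\}$ is open. It is closed because $M$ is a supremum of continuous functions. Thus it is $\R$. By \eqref{persist}, the bounded function $\arctan A$ then has derivative $1$ on all of $\R$, a contradiction.

Next we show that $X$ has no atom. Otherwise, choose $\theta$ with $\cot\theta\in\K(X)$. Then $Y=k_\theta(X)$ has an atom $x_0\in\R$ of some mass $c>0$. As $\eta\downarrow0$, the point $q=G_Y(x_0+i\eta)$ satisfies $q\sim-ic/\eta$ and $R_\theta(q)=x_0+i\eta-1/q=x_0+O(\eta)$. By \eqref{Harnack} this contradicts $M(\theta)=\infty$.

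Consequently $k_\theta(X)$ is defined for every $\theta$, and it is FID with $R$-transform $R_\theta$ by Lemmas \ref{BV} (1) and \ref{cov}. Lemma \ref{BV} (2) gives $m_\theta(0+)=0$. Finally, a nonconstant function of the form \eqref{Nev} has a positive derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Cauchy}]
It remains to show that $R_0$ is constant.

{\it Step 1. Change of variables.} At $q=-iy$ write
\[
R=a-ib,\qquad m=yb,\qquad s=2m-1,\qquad \sigma=\frac{y\,\partial_qR}{b},\qquad \tau=1+\Re\sigma,
\]
with $a\in\R$ and $b>0$. The Schwarz--Pick lemma gives $|\sigma|\le1$, so
\begin{equation}\label{SP}
|1+\sigma|^2\le2\tau.
\end{equation}
Since $1+2qR=-(s+2iay)$, equation \eqref{PDE} becomes
\begin{equation}\label{form}
dR-(1+R^2)\,d\theta=-\frac{b\sigma}{y}\big(s\,d\theta+i(dy+2ay\,d\theta)\big).
\end{equation}
Its imaginary part, together with $dm=b\,dy+y\,db$, gives
\[
dm=b\tau\,(dy+2ay\,d\theta)+sb\Im\sigma\,d\theta.
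\]
By Lemma \ref{coordinate}, we have $\tau>0$, and $(\theta,m)\in\R\times(0,\infty)$ are smooth coordinates. From now on all partial derivatives refer to these coordinates. Eliminating $dy+2ay\,d\theta$ from \eqref{form}, we get
\begin{equation}\label{system}
\partial_\theta R-(1+R^2)=-\frac{sb^2}{m\tau}\,\sigma(1+\bar\sigma),\qquad \partial_mR=-\frac{ib\sigma}{m\tau}.
\end{equation}
All these functions are $\pi$-periodic in $\theta$.

{\it Step 2. An integral bound.} Define
\[
L(m):=\int_0^\pi b\,d\theta,\qquad J(m):=\int_0^\pi\frac{b|\sigma|^2}{\tau}\,d\theta,\qquad H(m):=\int_0^\pi\frac{\partial_\theta a-1-a^2-b^2}{b}\,d\theta.
\]
In real form, \eqref{system} reads
\begin{align*}
\partial_\theta a-(1+a^2-b^2)&=-\frac{sb^2}{m\tau}(\Re\sigma+|\sigma|^2),&\partial_ma&=\frac{b\Im\sigma}{m\tau},\\
\partial_\theta b-2ab&=\frac{sb^2}{m\tau}\Im\sigma,&\partial_mb&=\frac{b\Re\sigma}{m\tau}.
\end{align*}
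The first and last of these equations give
\begin{equation}\label{H1}
H=-2L-sL'-\frac smJ.
\end{equation}
Now differentiate the definition of $H$ and integrate the term $b^{-1}\partial_\theta\partial_ma$ by parts. This yields
\begin{equation}\label{H2}
H'=\int_0^\pi\frac{(\partial_\theta b-2ab)\,\partial_ma-(\partial_\theta a-1-a^2+b^2)\,\partial_mb}{b^2}\,d\theta=\frac{s}{m^2}J.
\end{equation}
By \eqref{H1} and \eqref{H2}, $(mH+sL)'=0$. Put $L_0:=L(1/2)$. Since $s=0$ at $m=1/2$, we have $H(1/2)=-2L_0$, and therefore $mH+sL=-L_0$. For $m\ge1/2$, equation \eqref{H2} gives $H\ge-2L_0$, so $sL\le-L_0+2mL_0=sL_0$. Thus
\begin{equation}\label{L}
L(m)\le L_0,\qquad m\ge1/2.
\end{equation}

{\it Step 3. Length and area.} Put $f:=e^{2i\theta}(R+i)/(R-i)$. This function is $\pi$-periodic in $\theta$, and $|f|<1$. By \eqref{system},
\[
\partial_\theta f=sb(1+\bar\sigma)\chi,\qquad \partial_mf=i\chi,\qquad\text{where }\chi:=\frac{2ie^{2i\theta}b\sigma}{(R-i)^2m\tau}.
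\]
Consider the signed area $W(m):=\frac12\int_0^\pi\Im(f\,\overline{\partial_\theta f})\,d\theta$. Then $W(1/2)=0$, and integration by parts gives
\begin{equation}\label{W}
W'=\int_0^\pi\Im(\partial_mf\,\overline{\partial_\theta f})\,d\theta=s\int_0^\pi b\tau|\chi|^2\,d\theta.
\end{equation}
So $W$ is nonnegative and nondecreasing on $[1/2,\infty)$. For $m>1/2$, the Cauchy--Schwarz inequality, \eqref{SP} and \eqref{L} give
\[
4W^2\le\Big(\int_0^\pi|\partial_\theta f|\,d\theta\Big)^2\le s^2L\int_0^\pi b|1+\sigma|^2|\chi|^2\,d\theta\le2sL_0W'.
\]
If $W(m_0)>0$ for some $m_0>1/2$, then
\[
\frac1{W(m_0)}\ge\int_{m_0}^\infty\frac{W'}{W^2}\,dm\ge\frac2{L_0}\int_{m_0}^\infty\frac{dm}{2m-1}=\infty,
\]
which is absurd. Hence $W=0$, and \eqref{W} gives $\sigma=0$ for $m>1/2$. Thus $R_0'$ vanishes on a half-line, and $R_0$ is constant. So is $E_X=R_0\circ G_X$, and $X$ follows a Cauchy distribution.
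\end{proof}

\section{Free infinite divisibility on a prescribed closed set}

\begin{theorem}\label{closed}
Let $K\subset\R$ be closed, possibly empty, and let $\varepsilon>0$. There is an FID random variable $X$ with $\K(X)=K$ whose density lies between $1-\varepsilon$ and $1+\varepsilon$ times a Cauchy density.
\end{theorem}

The idea is to build a parametrization on a strip in which $E$ varies slowly, apart from a sequence of poles. Each $u$ selects a band in the strip, and the corresponding resolvent fails to be FID when this band contains a pole. We steer $E$ so that the poles enter only the bands we wish to obstruct.

\begin{proof}
If $K=\R$, take a Cauchy distribution. Otherwise, after an affine change, assume that $K\cap[-2,2]=\emptyset$. Then
\[
K':=\{0\}\cup\{-1/x:x\in K\}
\]
is a compact subset of $[-1/2,1/2]$. We construct an FID random variable $X$, with the required density, such that
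\begin{equation}\label{goal}
Y:=-1/X\text{ is not FID}\qquad\text{and}\qquad\K(Y)=K'.
\end{equation}
This implies $\K(X)=K$, because $(0-X)^{-1}=Y$ and $(x-X)^{-1}=x^{-1}+x^{-2}(-1/x-Y)^{-1}$ for $x\ne0$.

Throughout, $\delta>0$ is sufficiently small. The constants $C$ and the constants in $O(\delta)$ are absolute. We write $x=\Re\zeta$.

{\it Step 1. A slowly varying function.} Choose a dense sequence $(x_j)$ in $[-1,1]\setminus K'$, and put $r_j:=\frac12{\rm dist}(x_j,K')\in(0,\frac12]$. By moving slowly along line segments, we find a piecewise $C^1$ path $\gamma:\R\to\{w:0<\Re w\le1,\ |\Im w|\le1\}$ and times $t_1\ge3$, $t_{j+1}\ge t_j+1$, such that
\[
\gamma=1\text{ on }(-\infty,2],\qquad|\gamma'|\le\delta\Re\gamma,\qquad\gamma(t_j)=r_j+ix_j.
\]
The functions $\gamma$, $\log\Re\gamma$ and $\log(\gamma-iu)$, $u\in\R$, are $\delta$-Lipschitz. In particular,
\begin{equation}\label{slow}
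|\gamma(t)-\gamma(x)|\le\delta e^{|t-x|}\Re\gamma(x),\qquad\text{and}\qquad\Re\gamma(x)\ge e^{-\delta x}\ \text{ for }x\ge0.
\end{equation}
Define an entire function $\tilde w$ and a meromorphic function $w$ by
\[
\tilde w(\zeta):=\frac1{\sqrt\pi}\int_\R\gamma(t)e^{-(\zeta-t)^2}dt,\qquad w(\zeta):=\tilde w(\zeta)+\delta\sum_{j\ge1}r_j\frac{e^{-(\zeta-t_j)^2}}{\zeta-t_j}.
\]
Put
\[
\Sigma:=\{|\Im\zeta|<5\},\qquad D:=\Sigma\setminus\bigcup_j\{|\zeta-t_j|\le\tfrac1{10}\},\qquad\zeta_*:=\log\tfrac32.
\]
The kernel $\pi^{-1/2}e^{-(\zeta-t)^2}$ has integral $1$ in $t$, and its $\zeta$-derivative has integral $0$. On $\Sigma$ its modulus is at most $Ce^{-(x-t)^2}$. Using \eqref{slow} and $r_j\le e^{|x-t_j|}\Re\gamma(x)$, we obtain
\begin{equation}\label{west}
\begin{split}
|\tilde w(\zeta)-\gamma(x)|+|\tilde w'(\zeta)|&\le C\delta\Re\gamma(x),\qquad\zeta\in\Sigma,\\
|w(\zeta)-\gamma(x)|&\le C\delta\Re\gamma(x),\qquad\zeta\in D.
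\end{split}
\end{equation}
Thus $\tilde w(\Sigma)$ and $w(D)$ are bounded subsets of $\mathbb{H}$. Since $(t-x)^2\ge(t-2)^2+(2-x)^2$ for $x\le2\le t$, we also have
\begin{equation}\label{flat}
|w(\zeta)-1|\le C\delta e^{-(2-x)^2},\qquad\zeta\in D,\ x\le2.
\end{equation}

{\it Step 2. The candidate parametrizations.} On $D$ put $(q,E):=(i(e^\zeta-2),-iw)$. By \eqref{T},
\begin{equation}\label{Pu}
T_{g_u}(q,E)=\Big(-iP_u,\ \frac{-i}{w-iu}\Big),\qquad P_u:=(e^\zeta-2)(w-iu)^2+(w-iu).
\end{equation}
Let $d_u:=(1-iu)-2(1-iu)^2$, so that $\Re d_u=2u^2-1$. Then
\begin{equation}\label{eta}
P_u-d_u=e^\zeta(w-iu)^2(1+\eta_u),\qquad\eta_u:=\frac{e^{-\zeta}(w-1)(4iu-1-2w)}{(w-iu)^2}.
\end{equation}
Let $|u|\le1$. Then $\eta_u=O(\delta)$ on $D$. For $x\le2$ this follows from \eqref{flat}. For $x\ge2$ it follows from $|w-1|\le C\delta x$ and $|w-iu|\ge\frac12e^{-\delta x}$. Define
\[
\Lambda_u:=\zeta+2\log(w-iu)+\log(1+\eta_u)\ \text{ on }D,\qquad\tilde\Lambda_u:=\zeta+2\log(\tilde w-iu)\ \text{ on }\Sigma.
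\]
Then $P_u=d_u+e^{\Lambda_u}$. By \eqref{west}, $|\tilde\Lambda_u'-1|\le1/2$, and both $\Lambda_u$ and $\tilde\Lambda_u$ are of the form
\begin{equation}\label{Lambda}
\zeta+2\log(\gamma(x)-iu)+O(\delta)
\end{equation}
on their domains. In particular,
\begin{equation}\label{ReLambda}
\Re\Lambda_u(\zeta)\ge(1-2\delta)x-C\delta,\qquad\zeta\in D,\ x\ge0.
\end{equation}

{\it Step 3. Inverting $P_u$ for $u\in K'$.} Let $u\in K'$ and $|\Im\omega|<\pi/2$. The map $\zeta\mapsto\omega-2\log(\tilde w(\zeta)-iu)$ is a contraction of the closed strip $\{|\Im\zeta|\le3\pi/2\}$ into itself. Its fixed point $\tilde\psi(\omega)$ is analytic in $\omega$ and satisfies $\tilde\Lambda_u(\tilde\psi(\omega))=\omega$.

Since $|x_j-u|\ge2r_j$, we have $|\arg(\gamma(t_j)-iu)|\ge\arctan2$. By \eqref{Lambda}, if $|\zeta-t_j|\le1/5$ then
\[
|\Im\tilde\Lambda_u(\zeta)|\ge2\arctan2-\tfrac15-C\delta>\tfrac\pi2.
\]
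Hence $|\tilde\psi(\omega)-t_j|>1/5$ for all $j$, and the closed disc of radius $1/10$ about $\tilde\psi(\omega)$ lies in $D$. On its boundary,
\[
|\tilde\Lambda_u-\omega|\ge\tfrac1{20}>|\Lambda_u-\tilde\Lambda_u|.
\]
By Rouch\'e's theorem, $\Lambda_u-\omega$ has exactly one zero $\psi(\omega)$ in this disc. The zero is simple, so $\psi$ is analytic.

Put $\Psi_u(p):=\psi(\log(p-d_u))$ for $\Re p>\Re d_u$. This half-plane contains $\overline{\mathbb{H}}$, because $|u|\le1/2$. We claim that
\begin{equation}\label{inverse}
P_u\circ\Psi_u={\rm id},\qquad\Psi_u(P_u(\zeta_*))=\zeta_*.
\end{equation}
The first identity holds by construction. For the second, $\omega_*:=\Lambda_u(\zeta_*)$ satisfies $|\Im\omega_*|\le2\arctan\frac12+C\delta<\pi/2$, so $\omega_*=\log(P_u(\zeta_*)-d_u)$. Moreover,
\[
|\zeta_*-\tilde\psi(\omega_*)|\le2|\tilde\Lambda_u(\zeta_*)-\omega_*|<\tfrac1{10}.
\]
Therefore $\psi(\omega_*)=\zeta_*$.

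{\it Step 4. The random variable $X$.} Since $0\in K'$, we can define an analytic self-map of $\C^-$ by
\[
R(\xi):=\frac{-i}{w(\Psi_0(i\xi))}.
\]
It extends analytically to a neighborhood of $0$. By Lemma \ref{BV} (2), it is the $R$-transform of an FID random variable $X$.

If $\xi\in\C^-$ and $|\xi|\le2$, then $\zeta=\Psi_0(i\xi)$ satisfies $\Re\Lambda_0(\zeta)=\log|1+i\xi|\le\log3$. So $x<2$ by \eqref{ReLambda}, and $R(\xi)=-i+O(\delta)$ by \eqref{flat}. If $|G_X(z)|=2$ for some $z\in\C^+$, then $z=R(G_X(z))+1/G_X(z)$ would have negative imaginary part. By connectedness, $|G_X|<2$ on $\C^+$, and hence $E_X=-i+O(\delta)$ there. By Stieltjes inversion, $X$ has a density of the form
\[
\frac{1+O(\delta)}{\pi(1+t^2)},\qquad t\in\R.
\]

Near $\zeta_*$ we have $R(-iP_0)=-i/w$ by \eqref{inverse}. At $\zeta_*$ we have $P_0=\frac12+O(\delta)$, so $-i/w+i/P_0=i+O(\delta)\in\C^+$. By Lemma \ref{BV} (3), $T_{g_0}(q,E)=(-iP_0,-i/w)$ parametrizes $X$. Since $g_0\circ g_0={\rm id}$, the pair $(q,E)$ parametrizes $Y=g_0(X)$. Hence \eqref{Pu} parametrizes $(u-Y)^{-1}$ for every $u\in\R$. Now \eqref{inverse} and Lemma \ref{crit} (1) give $K'\subset\K(Y)$.

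For the reverse inclusion, let $u\in\K(Y)$, and let $\Omega_u$ be the component of $\{\zeta\in D:\Re P_u(\zeta)>0\}$ containing $\zeta_*$. By Lemma \ref{crit} (2), there is an analytic map $F:\mathbb{H}\to\mathbb{H}$ such that, on $\Omega_u$,
\begin{equation}\label{F}
w=F(P_u),\qquad e^\zeta=F_1(P_u),\qquad\text{where }F_1(p):=2+\frac{p-(F(p)-iu)}{(F(p)-iu)^2}.
\end{equation}
We show that this is impossible when $u\notin K'$.

{\it Step 5. The case $u\in[-1,1]\setminus K'$.} Consider the curve
\[
c(t):=t-2i\arg(\gamma(t)-iu),\qquad t\ge\zeta_*,
\]
preceded by the vertical segment from $\zeta_*$ to $c(\zeta_*)$. Up to the point $c(2)$ we have $P_u=d_u+e^\zeta(1-iu)^2+O(\delta)$. The real part of the main term starts at $(1+u^2)/2$ and does not decrease along the path. So $c(2)\in\Omega_u$.

Suppose that $\zeta\in D$ lies within distance $1/2$ of $c(t)$ for some $t\ge2$. Then \eqref{Lambda} and \eqref{ReLambda} give $|\Im\Lambda_u(\zeta)|<\pi/3$ and $\Re\Lambda_u(\zeta)>1$. Therefore
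\[
\Re P_u(\zeta)>-1+e/2>0.
\]
Let $\Gamma_j\subset D$ be the circle $|\zeta-t_j|=1/5$. Whenever $c$ meets $\Gamma_j$, we have $\Re P_u>0$ on all of $\Gamma_j$. We can thus follow $c$ inside $\Omega_u$, making detours along these circles. It follows that every $\Gamma_j$ met by $c$ lies in $\Omega_u$.

Since ${\rm dist}(u,K')>0$ and $(x_j)$ is dense, there is a $j$ with $|x_j-u|<r_j/20$. Then $|c(t_j)-t_j|<1/10$, so $c$ meets $\Gamma_j$. By \eqref{F} and Cauchy's theorem in $\mathbb{H}$,
\[
2\pi i\,\delta r_je^{t_j}=\oint_{\Gamma_j}w(\zeta)e^\zeta\,d\zeta=\oint_{P_u\circ\Gamma_j}F(p)F_1'(p)\,dp=0,
\]
a contradiction.

{\it Step 6. The case $|u|>1$, and $Y$ itself.} For real $\zeta\le\zeta_*$ put $v=w(\zeta)-iu$. By \eqref{flat},
\[
\Re P_u(\zeta)=(2-e^\zeta)\big((\Im v)^2-(\Re v)^2\big)+\Re v\ge1-C\delta>0.
\]
So $(-\infty,\zeta_*]\subset\Omega_u$. As $\zeta\to-\infty$, formulas \eqref{flat} and \eqref{eta} give
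\[
P_u-d_u\sim e^\zeta(1-iu)^2,\qquad F(P_u)-1=o(e^{n\zeta})\quad\text{for every }n.
\]
Since $d_u\in\mathbb{H}$, the analytic function $F-1$ vanishes to infinite order at an interior point. Thus $w\equiv1$, which is false because $w$ has poles.

Finally, if $Y$ were FID, then Lemma \ref{crit} (2) would give $-iw=R_Y(-2i+ie^\zeta)$ on $(-\infty,\zeta_*]$. Then $R_Y+i$ would vanish to infinite order at $-2i$, and again $w\equiv1$. This proves \eqref{goal}.
\end{proof}

\begin{corollary}\label{Cor}
(1) A subset of $\R$ equals $\K(X)$ for some $X$ without atoms if and only if it is closed.

(2) Let $U\subset\R$. The condition $U\subset\K(X)$ characterizes the Cauchy distributions among nondegenerate distributions if and only if $U$ is dense.
\end{corollary}
\begin{proof}
If $X$ has no atom, then $\cot\theta\in\K(X)$ exactly when a map $R_\theta$ as in Lemma \ref{family} exists. The Montel argument in that lemma therefore shows that $\K(X)$ is closed. The remaining assertions follow from Theorems \ref{Cauchy} and \ref{closed}, the latter applied to $K=\overline U$ in part (2).
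\end{proof}

\begin{remark}
The distributions constructed above are supported on the whole line. We do not determine which sets occur for compactly supported distributions.
\end{remark}

\section{Free infinite divisibility for semicircular and free Poisson resolvents}

For these two laws the parametrizations are rational, and FID can be read off from critical points.

\begin{lemma}\label{rational}
Let $(Q,E)$ be a parametrization of $Z$ on $D=\C^-$, where $Q$ is a rational function with real coefficients and $E'$ has no zero.

(1) If all critical points of $Q$ lie in $\R\cup\{\infty\}$, then $Z$ is FID.

(2) Suppose that $Q$ has degree $3$, a multiple pole at $\infty$, and a critical point $\zeta_0\in\C^-$ with $Q(\zeta_0)\in\C^-$. Then $Z$ is not FID.
\end{lemma}
\begin{proof}
Each component of $Q^{-1}(\C^-)$ lies in $\C^+$ or in $\C^-$. It is mapped properly onto $\C^-$, and the degrees of these maps add up to $\deg Q$. In case (1), the component containing $\zeta_*$ is an unbranched covering of $\C^-$. It is therefore mapped bijectively, and Lemma \ref{crit} (1) applies.

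In case (2), the multiple pole forces one component to lie in $\C^+$. The component containing $\zeta_0$ has degree at least $2$. So it is the only component in $\C^-$, and it contains $\zeta_*$. If $Z$ were FID, Lemma \ref{crit} (2) would give $E'(\zeta_0)=R_Z'(Q(\zeta_0))Q'(\zeta_0)=0$.
\end{proof}

\begin{theorem}\label{explicit}
(1) If $S$ follows the standard semicircle law, then $\K(S)=\{u\in\R:|u|\ge\sqrt3\}$.

(2) If $X$ follows ${\bf fp}(p)$, $p>0$, then $\K(X)=\{u\in\R:(2u+p-1)^3\ge27pu^2\}$.
\end{theorem}
\begin{proof}
By Example \ref{basic} (2) and Lemma \ref{BV} (3), the pairs $(\zeta,\zeta)$ and $(1-p/\zeta,\zeta)$ parametrize $S$ and $X$ on $\C^-$, with base points $E_S(i)$ and $E_X(i)$. Applying $T_{g_u}$, we get parametrizations $(Q(\zeta),1/(u-\zeta))$ of the resolvents, provided that $u$ is not an atom.

(1) Here $Q(\zeta)=\zeta(u-\zeta)^2-(u-\zeta)$. Up to a real additive constant, this equals
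\[
\Big(\zeta-\frac{2u}3\Big)^3+\frac{3-u^2}{3}\Big(\zeta-\frac{2u}3\Big).
\]
If $u^2\ge3$, the finite critical points are real. If $u^2<3$, put $h=\sqrt{3-u^2}/3$. Then $\zeta_0=2u/3-ih$ is a critical point, and $\Im Q(\zeta_0)=-2h^3<0$. Lemma \ref{rational} settles both cases.

(2) Put $B=2u+p-1$ and $c=pu^2$. Up to a real additive constant,
\[
Q(\zeta)=\zeta^2-B\zeta-\frac c\zeta.
\]
If $u=0$, the stated inequality means $p\ge1$. This is exactly the condition that $0$ is not an atom, and Lemma \ref{rational} (1) then applies to the quadratic $Q$.

Let $u\ne0$. The finite critical points of $Q$ are the roots of $P(\zeta)=2\zeta^3-B\zeta^2+c$. The critical values of $P$ are $P(0)=c>0$ and $P(B/3)=c-B^3/27$. So all roots are real if and only if $B^3\ge27c$, and in that case $u\in\K(X)$.

If $B^3<27c$, then $P$ has one real root $\xi$ and a root $\zeta_0\in\C^-$. Since $P(-B/6)=c-B^3/27>0$, we have $\xi<-B/6$. The relations $2\Re\zeta_0+\xi=B/2$ and $\xi|\zeta_0|^2=-c/2$ give
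\[
\frac{\Im Q(\zeta_0)}{\Im\zeta_0}=2\Re\zeta_0-B+\frac c{|\zeta_0|^2}=-\frac B2-3\xi>0.
\]
Thus $Q(\zeta_0)\in\C^-$, and $u\notin\K(X)$ by Lemma \ref{rational} (2).
\end{proof}

\begin{remark}
The FID resolvents in Theorem \ref{explicit} belong to the class UI of \cite{AH13}, that is, $R(q)+1/q$ is univalent on $\C^-$. Indeed, this function is $g_u\circ z\circ\psi$. Here $\psi:\C^-\to\C^-$ is the inverse branch of $Q$, and $z(\zeta)$ is $\zeta+1/\zeta$ in case (1) and $\zeta+1+p/(\zeta-p)$ in case (2). Both are injective on $\C^-$.
\end{remark}

\begin{example}
(1) Let $X$ follow ${\bf fp}(p)$ with $p>1$. The cubic $(2u+p-1)^3-27pu^2$ is positive at $0$ and negative at $p$. It therefore has roots $u_1<0<u_2<p<u_3$, and
\[
\K(X)=[u_1,u_2]\cup[u_3,\infty).
\]
So $X$ and $X^{-1}$ are both FID, but $(X+t)^{-1}$ is not FID for any $t>|u_1|$. In particular, the theorem of \cite{MU18} on inverses of GPFP distributions with exponents in $[0,1]$ does not extend to all positive shifts.

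(2) If $X$ follows ${\bf fp}(1)$, then $\K(X)=\{0\}\cup[27/8,\infty)$. The variable $X^{-1}$ follows the positive free stable law of index $1/2$, yet $(X+t)^{-1}$ is not FID for any $t>0$.

(3) If $X$ is FID and has no atom at $0$, then
\[
\K(X^{-1})=\{0\}\cup\{1/u:u\in\K(X),\ u\ne0\}.
\]
For the free stable law in (2), this set is $[0,8/27]$.

(4) A distribution \eqref{GPFP} with $N=1$ is an affine image of the semicircle law if $l_1=-1$, and a dilation of some ${\bf fp}(p)$, $p>1$, if $l_1=0$. Inversion replaces $l_1$ by $1-l_1$. Hence Theorem \ref{explicit} and (3) determine $\K(X)$ for $l_1\in\{-1,0,1,2\}$ and all $0<a<b$.
\end{example}

\end{document}
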